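\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Sn}{\mathbb S^n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\Id}{\mathsf{Id}}
\newcommand{\T}{\mathsf T}
\newcommand{\G}{\mathsf G}
\newcommand{\sH}{\mathsf H}
\newcommand{\sR}{\mathsf R}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\sV}{\mathsf V}
\newcommand{\sW}{\mathsf W}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\gap}{\mathcal G}

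\title{Randomization Does Not Beat Path Following for\\ Variational Inequalities with a Semidefinite Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The primal-dual method studied by \citet{chavdarova2024} accesses a variational inequality (VI) only through a subproblem in which a linear penalty replaces the inequality constraints. If the penalty may be any positive definite map, path following halves the gap of a monotone VI with an $n\times n$ semidefinite constraint using $O(\sqrt n)$ subproblems. We prove that this is optimal up to logarithmic factors. Every algorithm needs $\Omega(\sqrt n/\log^2 n)$ subproblems, even if it is randomized, receives exact solutions, and has unlimited computation between them. The hard operators are affine and $3$-Lipschitz, so each subproblem is a single linear system. Hence the classical $\sqrt n$ bound of interior-point methods for monotone semidefinite linear complementarity problems cannot be improved polynomially by any choice of Newton systems.
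\end{abstract}

\section{Introduction}

Given a compact convex set $\cC$ and a monotone map $F$, the constrained variational inequality (VI) asks for $X^\star\in\cC$ with
\begin{equation}\tag{cVI}
\ip{F(X^\star)}{X-X^\star}\ge 0\qquad\text{for all }X\in\cC .
\end{equation}
We consider a semidefinite constraint on an $n\times n$ matrix $X$. For affine $F$ this is the monotone semidefinite linear complementarity problem, a standard setting for interior-point methods \citep{kojima1997}.

Many methods treat the operator and the constraints separately. The ACVI method of \citet{yang2023} alternates between a barrier step, which involves only the constraints, and a subproblem $F(X)+\beta X=B$. \citet{chavdarova2024} proved that $K$ such subproblems give a last-iterate gap of $O(1/\sqrt K)$, with no Lipschitz assumption on $F$. Interior-point methods fit the same template once the scalar $\beta$ is replaced by a positive definite linear map $\sH$:
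\begin{equation}\tag{SP}\label{eq:sp}
F(X)+\sH X=B .
\end{equation}
For affine $F$, this is their Newton system. Taking $\sH$ to be a multiple of the barrier Hessian reduces the gap by a factor $\delta$ in $O(\sqrt n\log(1/\delta))$ subproblems \citep{nesterov1994,kojima1997,trandinh2019}.

The published lower bounds for interior-point methods concern algorithms that stay near a central path. They do not rule out a better use of \eqref{eq:sp}. Randomization is a particular concern. A few solves with random right-hand sides reveal much about a linear map, and \citet{lee2019} use such solves to improve on the logarithmic barrier in linear programming. This leaves the following question:
\begin{itemize}
\item \emph{Can some adaptive, possibly random, choice of subproblems halve the gap in polynomially fewer than $\sqrt n$ steps, at least when $F$ is affine?}
\end{itemize}

We show that the answer is no. Our operator contains a hidden chain of about $\sqrt n/\log n$ rank-two matrices. It sends the centered absolute value of each matrix to the next one. The semidefinite constraint supplies the absolute value, and a linear penalty cannot imitate this operation on a matrix that the algorithm has not yet seen.

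Hiding the chain is the main difficulty. Randomized lower bounds usually rely on nonlinear maps that are exactly flat in unexplored directions. An affine map has no such regions, so a typical answer depends on the whole chain. We mask the chain with dense Gaussian noise. To preserve monotonicity, the noise must almost vanish along the chain, and each answer then gives nearly exact equations for the hidden matrices. We show that these equations do not help.

Our contributions are the following.
\begin{itemize}
\item We prove that halving the gap requires $\Omega(\sqrt n/\log^2 n)$ exact subproblems for every randomized algorithm (Theorem~\ref{thm:main}). To our knowledge, no previous lower bound nearly matches the interior-point bound for randomized algorithms on an affine semidefinite problem.
\item We prove that matrix--vector products expose the chain only one link at a time (Theorem~\ref{thm:game}).
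\item We show that, on our operator, an exact solve with an arbitrarily ill-conditioned penalty can be simulated in distribution by $O(\log n)$ products (Lemmas~\ref{lm:solve} and~\ref{lm:exact}).
\end{itemize}

\subsection{Related Works}

\noindent\textbf{Upper bounds for interior-point methods.}
The square-root bound for self-concordant barriers is due to \citet{nesterov1994}. \citet{kojima1997} proved it for monotone semidefinite linear complementarity problems. \citet{trandinh2019} extended it to arbitrary monotone operators accessed through \eqref{eq:sp}. Fewer solves suffice for tall linear programs \citep{lee2019} and for problems with M-matrices \citep{vladu2025}. Recent work on semidefinite programming lowers the cost of each iteration \citep{song2026}.

\medskip\noindent\textbf{Lower bounds for interior-point methods.}
\citet{todd1996} obtained an $\Omega(n^{1/3})$ bound for a family of long-step methods in linear programming. \citet{deza2008} constructed central paths with nearly $\sqrt n$ sharp turns. \citet{allamigeon2022} ruled out strongly polynomial path following for every self-concordant barrier. These results restrict the trajectory of the algorithm. Ours restricts only its access to $F$.

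\medskip\noindent\textbf{Oracle lower bounds.}
Chain constructions go back to \citet{nemirovski1983}. Versions for randomized algorithms appear in \citet{woodworth2017} and \citet{carmon2020}, and for VIs in \citet{zhang2026}. \citet{park2022} determine the deterministic complexity of resolvent methods with a fixed metric. None of these models allows an adaptively chosen metric. Closest in technique are \citet{simchowitz2018}, who use likelihood ratios to hide a spike in a Gaussian matrix from adaptive matrix--vector queries. We borrow that idea. In our setting the spikes form a chain, the noise degenerates along them, and the queries are linear solves.

\section{Preliminaries}

\noindent\textbf{Notation.}
$\Sn$ is the space of real symmetric $n\times n$ matrices, with $\ip XY=\tr(XY)$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The identity matrix is $I$, the identity map on a space of matrices is $\Id$, and $\Pi_{\mathcal S}$ is the orthogonal projection onto a subspace $\mathcal S$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

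\medskip\noindent\textbf{Problem.}
Let $F\colon\Sn\to\Sn$ be affine and monotone, that is, $\ip{F(X)-F(X')}{X-X'}\ge0$ for all $X,X'$. We take
\[
\cC=\{X\in\Sn: X\succeq0,\ \tr X\le 2n\}\qquad\text{and assume}\qquad F(I)=I .
\]
The assumption gives the algorithm a starting point on the central path of the cone. The trace bound serves only to make $\cC$ compact. Indeed, monotonicity between $X$ and $I$ gives
\begin{equation}\label{eq:trace}
\tr X+\tr F(X)\le n+\ip{X}{F(X)},
\end{equation}
so every solution of $X\succeq0$, $F(X)\succeq0$, $\ip X{F(X)}=0$ has trace at most $n$.

\begin{definition}[gap function]
For $X\in\cC$, let $\gap(X)=\max_{X'\in\cC}\ip{F(X)}{X-X'}$. In particular, $\gap(I)=n$.
\end{definition}

\begin{definition}[subproblem oracle]\label{def:oracle}
A \emph{query} is either an evaluation of $F$ or a pair $(\sH,B)$. Here $B\in\Sn$, and $\sH\colon\Sn\to\Sn$ is linear with $\ip Y{\sH Y}>0$ for $Y\ne0$. The answer to $(\sH,B)$ is the unique solution of \eqref{eq:sp}.
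\end{definition}

The map $\sH$ need not be self-adjoint, and its condition number is unrestricted. Queries may be arbitrary measurable functions of earlier answers and a random seed. Everything that does not involve $F$ is free, including projections onto $\cC$ and barrier steps.

\section{The Subproblem Complexity of Monotone VIs with a Semidefinite Constraint}

\subsection{Upper bound}

The following bound is known \citep{kojima1997,trandinh2019}. Appendix~\ref{app:background} contains a short proof in our normalization.

\begin{thm}[Path following]\label{thm:upper}
There is a deterministic algorithm whose iterate after $K$ queries satisfies $X_K\in\cC$ and $\gap(X_K)\le n\big(1-\frac1{6\sqrt n}\big)^K$.
\end{thm}

\subsection{Lower bound for randomized algorithms}

\begin{thm}[Near-optimality of path following]\label{thm:main}
There is $c>0$ such that, for every sufficiently large even $n$, some distribution over affine, monotone, $3$-Lipschitz maps $F\colon\Sn\to\Sn$ with $F(I)=I$ has the following property. If a randomized algorithm makes at most $c\sqrt n/\log^2n$ queries and outputs $X$, then
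\[
\Pr\big[X\in\cC\ \text{ and }\ \gap(X)\le n/2\big]\le 1/n .
\]
\end{thm}

Consequently, for any fixed $a>0$ and any $\delta\in[n^{-a},1/2]$, reducing the gap by the factor $\delta$ has randomized query complexity $\sqrt n$, up to logarithmic factors. The next section describes the distribution. The proof is in Appendix~\ref{app:proofs}.

\section{An Affine Operator with a Hidden Chain}\label{sec:instance}

Let $n=2m$. Write $\Sn=\cE\oplus\cO$, where $\cE$ consists of the matrices with two diagonal $m\times m$ blocks and $\cO$ of those with only off-diagonal blocks. Set
\[
N=\lfloor c_0\sqrt n/\log n\rfloor,\qquad q=1-\tfrac1n,\qquad \sigma=\tfrac1{100},\qquad \varepsilon=n^{-2},\qquad \eta=n^{-C_0},
\]
where $c_0$ is a small absolute constant and $C_0$ a large one.

\medskip\noindent\textbf{The chain.}
Let $v_1,\dots,v_{N+1}$ be a uniformly random orthonormal family supported on the first $m$ coordinates. Let $w_1,\dots,w_{N+1}$ be an independent such family on the last $m$ coordinates. We call $(v_k,w_k)$ the $k$th \emph{link}, and put
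\[
P_k=v_kv_k^\top+w_kw_k^\top,\qquad D_k=(v_kw_k^\top+w_kv_k^\top)/\sqrt2 .
\]
The $D_k$ are orthonormal in $\cO$, and the matrix absolute value of $D_k$ is $P_k/\sqrt2$. Gram--Schmidt applied to $-I,P_1,\dots,P_N$ gives the orthonormal matrices
\begin{equation}\label{eq:A}
A_0=-\frac I{\sqrt n},\qquad A_k=\frac{P_k-2J_k/n_k}{\sqrt{2-4/n_k}},\qquad J_k=I-\sum_{l<k}P_l,\quad n_k=n-2(k-1).
\end{equation}
Let $\cA=\spn(A_0,\dots,A_N)\subset\cE$ and $\cD=\spn(D_1,\dots,D_{N+1})\subset\cO$.

\medskip\noindent\textbf{The operator.}
Let $\G,\G'\colon\cE\to\cO$ be Gaussian maps, independent of each other and of the links. In orthonormal bases, their entries are independent and centered, with variances $m^{-2}$ and $1$ respectively. Define
\begin{align}
\T_0Y&=q\sum_{k=0}^N\ip{A_k}{Y}D_{k+1}+\sigma\big(\Id-(1-\varepsilon)\Pi_\cD\big)\G(\Id-\Pi_\cA)Y,\label{eq:T0}\\
\T&=\T_0+\eta\G',\qquad F(X)=X-2\,\T\,\Pi_\cE(X-I).\label{eq:F}
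\end{align}
The first term of $\T_0$ is the chain, and the second masks it. The tiny term $\eta\G'$ makes exact answers no more useful than very accurate ones.

With probability at least $1-e^{-n}$ we have $\|\G\|\le3$ and $\|\G'\|\le2n$. For $\varepsilon=0$, the two terms of \eqref{eq:T0} would act on orthogonal subspaces and have orthogonal ranges. Hence, on this event,
\begin{equation}\label{eq:norm}
\|\T_0\|\le q+\varepsilon\le1-\tfrac3{4n},\qquad\|\T\|\le1-\tfrac1{2n}.
\end{equation}
Then $F$ is $3$-Lipschitz. It is also monotone, since $2\ip{\T Y}{Y'}\le|Y|^2+|Y'|^2$ for $Y\in\cE$ and $Y'\in\cO$. The distribution in Theorem~\ref{thm:main} is \eqref{eq:F} conditioned on this event. The analysis uses the unconditioned distribution, which changes probabilities by at most $e^{-n}$.

\medskip\noindent\textbf{Reduction to a game.}
Any point with gap at most $n/2$ must correlate with $A_N$ (Lemma~\ref{lm:gap}). To show that no algorithm finds such a point, we simulate it in the following game.

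\begin{definition}[probe game]
The player initially knows link $1$. In round $t=1,\dots,N-1$, it chooses a \emph{probe} $Y_t\in\cE$. It also announces a linear map $\sR_t\colon\cO\to\cE$ that has norm at most $1$ on $\{D_1,\dots,D_t\}^\perp$. It then receives $\T_0Y_t$ and link $t+1$.
\end{definition}

The map $\sR_t$ does not affect the responses. It will represent the feedback created by a penalty.

\begin{thm}[The chain stays hidden]\label{thm:game}
For every randomized player, with probability at least $1-e^{-c\sqrt n}$, we have $\|\G\|\le3$ and, in every round $t$,
\begin{enumerate}
\item[(a)] $|\ip{A_k}{Y_t}|\le|Y_t|/(14\sqrt n)$ for all $t<k\le N$;
\item[(b)] $|\ip{A_t}{\sR_tD_{t+1}}|\le1/20$ and $|\ip{A_{t+1}}{\sR_tD_{t+1}}|\le1/20$.
\end{enumerate}
\end{thm}

Part (a) says that probes miss the unrevealed links. Part (b) says that a linear map chosen in advance cannot turn $D_{t+1}$ into its centered absolute value. Together they make a fixed-point iteration for \eqref{eq:sp} converge geometrically, at the cost of one revealed link per step. A chain of length $N$ therefore withstands $\Omega(N/\log n)$ queries.

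\section{Discussion}

For monotone VIs with a semidefinite constraint, the barrier Hessian is a nearly optimal penalty in the worst case. Reweighting, higher-order corrections, random sketches and changes of barrier all fit Definition~\ref{def:oracle} when each right-hand side is counted as a query. None of them can lower the exponent $1/2$.

Three questions remain open. First, our bounds differ by a factor $\log^2n$, and we do not recover the factor $\log(1/\delta)$. Second, the oracle does not provide products with the adjoint of the linear part of $F$. The methods discussed above for this problem do not use them, but such products would expose our chain, which lies essentially in the top singular subspace of $\T$. Third, our operator is not a gradient field. The theorem therefore does not settle the randomized complexity of semidefinite or linear programming with a linear objective.

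\appendix

\section{Additional Background}\label{app:background}

\subsection{Probabilistic facts}

We use the following standard facts \citep{ledoux2001,vershynin2018}.
\begin{itemize}
\item[(F1)] An $r\times s$ standard Gaussian matrix has norm at most $\sqrt r+\sqrt s+x$ with probability at least $1-e^{-x^2/2}$. For an $r\times s\times t$ standard Gaussian array, the maximum of its trilinear form over unit vectors is at most $C\sqrt{r+s+t}+x$ with the same probability.
\item[(F2)] If $f$ is $1$-Lipschitz with mean zero on $S^{p-1}\times S^{p-1}$, then $\Pr[|f|>x]\le Ce^{-cpx^2}$ under the uniform measure.
\item[(F3)] Apply a matrix with i.i.d.\ centered Gaussian entries to orthonormal vectors, each chosen as a function of the earlier images. The images are then i.i.d.\ Gaussian. Consequently, adaptively chosen products have the same joint density formula as fixed ones, with the inputs evaluated along the observed sequence.
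\end{itemize}

\subsection{Proof of Theorem~\ref{thm:upper}}

Set $X_0=I$, $\tau=1/(6\sqrt n)$, $\mu_k=(1-\tau)^k$ and $S_k=F(X_k)$. Let $X_{k+1}$ solve
\[
F(X)+\mu_{k+1}X_k^{-1}XX_k^{-1}=2\mu_{k+1}X_k^{-1}.
\]
We maintain $X_k\succ0$ and $|I-X_k^{1/2}S_kX_k^{1/2}/\mu_k|\le1/4$. Under this invariant, $E=I-X_k^{1/2}S_kX_k^{1/2}/\mu_{k+1}$ satisfies $|E|\le(1/4+\tau\sqrt n)/(1-\tau)\le1/2$.

Write $X_{k+1}=X_k^{1/2}(I+\Delta)X_k^{1/2}$. Then $X_k^{1/2}S_{k+1}X_k^{1/2}=\mu_{k+1}(I-\Delta)$. Monotonicity gives $\ip\Delta{E-\Delta}\ge0$, so $|\Delta|\le1/2$. Hence $X_{k+1},S_{k+1}\succ0$, and $X_{k+1}S_{k+1}$ is similar to $\mu_{k+1}(I-\Delta^2)$. This restores the invariant and gives $\ip{X_{k+1}}{S_{k+1}}\le n\mu_{k+1}$. By \eqref{eq:trace}, $X_{k+1}\in\cC$. Since $S_{k+1}\succeq0$, its gap equals $\ip{X_{k+1}}{S_{k+1}}$. \qed

\section{Missing Proofs}\label{app:proofs}

Throughout, $n$ is sufficiently large. Constants are chosen in the order $C_1,\theta,c_0,C_0$, where $C_1$ and $\theta\le1/20$ are introduced below.

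\subsection{Proof of Theorem~\ref{thm:game}: The chain stays hidden}

\subsubsection{Setting and notations}

By conditioning on its seed, assume that the player is deterministic. In round $t$, use a fixed measurable rule to choose a unit matrix $Z_t\in\cE$ orthogonal to $A_0,\dots,A_t,Z_1,\dots,Z_{t-1}$ such that
\[
Y_t\in\spn(A_0,\dots,A_t,Z_1,\dots,Z_t).
\]
Let $U_t=\T_0Z_t$. Since $\T_0A_l=qD_{l+1}$, the response $\T_0Y_t$ is determined by $U_1,\dots,U_t$ and the first $t+1$ links. Thus $Z_t$ and $\sR_t$ are functions of $U_1,\dots,U_{t-1}$ and the first $t$ links. We extend these functions to all sequences of responses.

Define the \emph{amplitudes} $y_{k,t}=(\ip{A_k}{Z_i})_{i\le t}\in\R^t$ and the events
\[
\mathcal H_t=\big\{|y_{k,t}|\le\theta/\sqrt n\ \text{ for all }0\le k\le N\big\}.
\]
Let $\mathcal N$ be the event that $\|\G\|\le3$ and
\begin{equation}\label{eq:noise}
\|\G(\Id-\Pi_\cA)Z\|\le C|Z|/\sqrt n\qquad\text{for all }Z\in\spn(Z_1,\dots,Z_{N-1}).
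\end{equation}
The norm on the left is that of an $n\times n$ matrix. Condition on the links and orthonormalize the matrices $(\Id-\Pi_\cA)Z_i$ in order. By (F3), their images under $\G$ form a Gaussian array of size at most $m\times m\times N$, with entries of standard deviation at most $1/m$. So (F1) gives $\Pr[\mathcal N]\ge1-e^{-n}$ for a suitable $C$.

Given all links except the $k$th, the pair $(v_k,w_k)$ is uniform on the product of the unit spheres of two subspaces $E_1,E_2$, each of dimension $p=m-N$. For a linear map $M\colon E_2\to E_1$, let $\nu_M$ be the probability measure on this product with density proportional to $\exp(v^\top Mw)$.

\subsubsection{Intermediate results}

The first lemma bounds the law of one link, given everything else, in terms of the measures $\nu_M$. Link $k$ acts both as an input, through $P_k$, and as an output, through $D_k$. We remove its role as an input by fixing $t$ scalars on a grid.

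\begin{lm}[Freezing the amplitudes]\label{lm:freeze}
There is an absolute constant $C_1$ with the following property. Let $0\le t<k\le N$, and let $\mathcal B$ be an event determined by the links and $U=(U_1,\dots,U_t)$. Suppose that, for all values of $U$ and the other links, the set of $(v_k,w_k)$ for which $\mathcal B$ holds has $\nu_M$-measure at most $\pi$ whenever $\|M\|\le C_1\theta n$. Then
\[
\Pr[\mathcal B\cap\mathcal H_t\cap\mathcal N]\le2n^{15t}\pi .
\]
\end{lm}

\begin{proof}
The case $t=0$ follows by taking $M=0$. Otherwise, condition on the other links. Since $k>t$, each $Z_i$ with $i\le t$ is now a function of $U_1,\dots,U_{i-1}$ alone.

\emph{Step 1: the density.}
Put $x_i=\ip{P_k}{Z_i}\in[-2,2]$. By \eqref{eq:A}, each $\ip{A_l}{Z_i}$ is an affine function of $x_i$. Its slope has absolute value at most $1$, and its coefficients depend only on $Z_i$ and the other links. This defines vectors $y_l(x)\in\R^t$ for every $x\in\R^t$, equal to $y_{l,t}$ at the true $x$. Set
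\[
\Gamma(x)=I_t-\sum_{l=0}^Ny_l(x)y_l(x)^\top,\qquad\Sigma=\Id-(1-\varepsilon^2)\Pi_\cD .
\]
Call $(x,U)$ \emph{admissible} if $|y_l(x)|\le2\theta/\sqrt n$ for all $l$. Admissibility implies $\Gamma(x)\succeq I_t/2$.

At the true $x$, the matrix $\Gamma(x)$ is the Gram matrix of the $(\Id-\Pi_\cA)Z_i$. By (F3), the density of $U$ given link $k$ is, on $\mathcal H_t$, the Gaussian expression with
\begin{equation}\label{eq:density}
\text{means }\ q\sum_{l}y_l(x)_i\,D_{l+1}\quad(i\le t),\qquad\text{covariance }\ \frac{\sigma^2}{m^2}\,\Gamma(x)\otimes\Sigma .
\end{equation}

\emph{Step 2: a dominating family.}
Round $x$ to the nearest point $\bar x$ of $n^{-12}\mathbb Z^t\cap[-2,2]^t$. On $\mathcal H_t\cap\mathcal N$, the whole segment from $x$ to $\bar x$ is admissible and $|U_i|\le1$. Also $\|\Sigma^{-1}\|=n^4$. The logarithm of the density therefore has gradient $O(n^8)$ in $x$ along this segment, and rounding changes the density by a factor at most $2$.

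Next replace $\Sigma$ by $\Sigma'=\Sigma+(1-\varepsilon^2)\Pi_{\spn(D_k)}$, which does not depend on link $k$. This can only increase the exponential factor, and it multiplies the normalizing factor by $\varepsilon^t$. Let $f_{\bar x}(U\mid v_k,w_k)$ be the resulting expression, set to zero when $(\bar x,U)$ is not admissible. On $\mathcal H_t\cap\mathcal N$, the true density is at most $2\varepsilon^{-t}f_{\bar x}$.

For each \emph{fixed} grid point $\bar x$ and each value of link $k$,
\begin{equation}\label{eq:subprob}
\int f_{\bar x}(U\mid v_k,w_k)\,dU\le1 .
\end{equation}
To see this, note that the $i$th mean and the leading $i\times i$ block of $\Gamma(\bar x)$ depend on $U$ only through $U_1,\dots,U_{i-1}$. On its support, $f_{\bar x}$ is thus a product of conditional Gaussian densities. These can be integrated in the order $U_t,\dots,U_1$.

\emph{Step 3: dependence on the link.}
Link $k$ enters $f_{\bar x}$ only through the term $q\,y_{k-1}(\bar x)_iD_k$ of the means. The matrix $D_k$ has norm one, is orthogonal to the other $D_l$, and is fixed by $\Sigma'$. Expanding the square shows that $f_{\bar x}(U\mid v,w)$, as a function of $(v,w)$, is proportional to $\exp(v^\top Mw)$, where
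\[
M=M(\bar x,U)=\frac{\sqrt2\,q\,m^2}{\sigma^2}\;\Pi_{E_1}\Big(\sum_i\alpha_iU_i\Big)\Pi_{E_2},\qquad\alpha=\Gamma(\bar x)^{-1}y_{k-1}(\bar x).
\]

We bound $\|M\|$ on $\mathcal H_t\cap\mathcal N$ when $\bar x$ is the rounded true value. Let $Z=\sum_i\alpha_iZ_i$ and $W=\G(\Id-\Pi_\cA)Z$. Then $|Z|=|\alpha|\le4\theta/\sqrt n$ and $\sum_i\alpha_iU_i=\T_0Z$. Compression to $E_1\times E_2$ annihilates $D_l$ for $l\ne k$. What remains of $\T_0Z$ is the compression of
\[
\sigma W+\big(q\ip{A_{k-1}}Z-\sigma(1-\varepsilon)\ip{D_k}W\big)D_k .
\]
We have $\|W\|\le C|\alpha|/\sqrt n$ by \eqref{eq:noise}, $|\ip{D_k}W|\le\sqrt2\|W\|$, and $|\ip{A_{k-1}}Z|\le\theta|\alpha|/\sqrt n$. Hence $\|M\|\le C_1\theta n$ for an absolute constant $C_1$.

\emph{Step 4: summation.}
Fix $\bar x$ and any $U$ with $\|M(\bar x,U)\|\le C_1\theta n$. By hypothesis, $\mathcal B$ carries at most a fraction $\pi$ of the integral of $f_{\bar x}$ over $(v_k,w_k)$. Integrate over $U$ using \eqref{eq:subprob}, and sum over the at most $(5n^{12})^t$ grid points. The result is at most $2\varepsilon^{-t}(5n^{12})^t\pi\le2n^{15t}\pi$.
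\end{proof}

The measure $\nu_M$ biases $vw^\top$ at first order in $M$, but it biases $vv^\top$ only at second order. For this reason, information about $D_k$ gives much less information about $A_k$. We prove this by integration by parts, in the spirit of \citet{chatterjee2007}.

\begin{lm}[Quadratic forms under a bilinear tilt]\label{lm:tail}
Let $\|M\|\le\kappa p$ with $\kappa^2\le1/2$. For every symmetric traceless $Z$ on $E_1$ with $|Z|\le1$ and every integer $j\ge1$,
\[
\nu_M\Big(|v^\top Zv|>\frac{e\,(2\kappa^2\sqrt p+9j)}{p}\Big)\le e^{-2j}.
\]
The same bound holds for quadratic forms in $w$.
\end{lm}

\begin{proof}
The marginal density of $v$ is proportional to $\Phi(|M^\top v|^2)$, where
\[
\Phi(r)=\sum_{i\ge0}\frac{r^i}{2^i\,i!\;p(p+2)\cdots(p+2i-2)} .
\]
Comparing coefficients gives $0\le\Phi'\le\Phi/(2p)$. So the ambient gradient of the log-density is $a(v)MM^\top v$, with $0\le a(v)\le1/p$.

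Let $\|\cdot\|_{2j}$ be the $L^{2j}(\nu_M)$ norm. Choose $Z$ as in the statement to maximize $\Lambda=\|h\|_{2j}$, where $h=v^\top Zv$. Every matrix $Y$ then satisfies
\begin{equation}\label{eq:anyY}
\|v^\top Yv\|_{2j}\le|\tr Y|/p+|Y|\Lambda .
\end{equation}
On the sphere, $h$ has Laplacian $-2ph$ and gradient $2(Zv-hv)$. Integrating by parts against $h^{2j-1}$ gives
\[
p\,\E h^{2j}=\E\big[h^{2j-1}a(v)\big(v^\top MM^\top Zv-h|M^\top v|^2\big)\big]+2(2j-1)\,\E\big[h^{2j-2}(v^\top Z^2v-h^2)\big].
\]
Drop the two nonpositive terms and apply H\"older's inequality. With $Y=MM^\top Z/p$, this yields
\[
p\Lambda^2\le\Lambda\,\|v^\top Yv\|_{2j}+4j\,\|v^\top Z^2v\|_{2j}.
\]
Here $|Y|\le\kappa^2p$, $|\tr Y|\le\kappa^2p^{3/2}$, and $|Z^2|\le\tr Z^2\le1$. By \eqref{eq:anyY},
\[
p\Lambda^2\le\Lambda(\kappa^2\sqrt p+\kappa^2p\Lambda)+4j(1/p+\Lambda).
\]
Thus $s=p\Lambda$ satisfies $s^2/2\le s(\kappa^2\sqrt p+4j)+4j$, which implies $s\le2\kappa^2\sqrt p+8j+1$. Markov's inequality completes the proof.
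\end{proof}

\subsubsection{Proving Theorem~\ref{thm:game}}

\emph{Part (a).}
Fix all links except the $k$th, a matrix $Z\in\cE$ with $|Z|\le1$, and $M$ with $\|M\|\le C_1\theta n$. Let $\Pi$ project onto $E_1\oplus E_2$. Then
\[
\ip{P_k-2J_k/n_k}{Z}=v_k^\top Z'v_k+w_k^\top Z''w_k+\ip{\Pi/p-2J_k/n_k}{Z},
\]
where $Z',Z''$ are the traceless parts of the compressions of $Z$ to $E_1,E_2$. The last term is $O(\sqrt N/n)$, because $|\Pi/p-2J_k/n_k|^2=2/p-4/n_k=O(N/n^2)$.

Apply Lemma~\ref{lm:tail} with $\kappa=3C_1\theta$ and $j=\lfloor\theta\sqrt n/1000\rfloor$. The contribution of $\kappa^2$ is $O(C_1^2\theta^2/\sqrt n)$. For a small enough absolute constant $\theta$, we obtain
\begin{equation}\label{eq:onetail}
\nu_M\big(|\ip{A_k}Z|>\theta/(2\sqrt n)\big)\le2e^{-2j}.
\end{equation}

Suppose $\mathcal H_t$ holds and $\mathcal H_{t+1}$ fails. Since $Z_{t+1}$ is orthogonal to $A_0,\dots,A_{t+1}$, we must have $|y_{k,t+1}|>\theta/\sqrt n$ for some $k\ge t+2$. For such $k$, the matrices $Z_1,\dots,Z_{t+1}$ are determined by $U_1,\dots,U_t$ and the other links. Take a $\frac12$-net of the unit sphere of their span, with at most $5^{t+1}$ points. The event in \eqref{eq:onetail} must occur at some point of this net. Lemma~\ref{lm:freeze} now gives
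\[
\Pr[(\mathcal H_t\setminus\mathcal H_{t+1})\cap\mathcal N]\le4N\,n^{15t}\,5^{t+1}e^{-2j}.
\]
For $c_0$ small in terms of $\theta$, the sum over $t\le N-2$ is at most $e^{-c\sqrt n}$. Since $\mathcal H_0$ always holds, $\mathcal H_{N-1}\cap\mathcal N$ has probability at least $1-e^{-c\sqrt n}$.

On this event, write $Y_t=\sum_{i\le t}\gamma_iZ_i+Y'$ with $Y'\in\spn(A_0,\dots,A_t)$. The Gram matrix of the $(\Id-\Pi_\cA)Z_i$ is at least $I_t/2$, so $|\gamma|\le\sqrt2|Y_t|$. For $k>t$,
\[
|\ip{A_k}{Y_t}|=|\gamma^\top y_{k,t}|\le\sqrt2\,\theta|Y_t|/\sqrt n\le|Y_t|/(14\sqrt n).
\]

\emph{Part (b).}
Take $k=t+1$, and fix $U_1,\dots,U_t$ and the other links. This fixes $\sR_t$. Both quantities in (b) are $O(1)$-Lipschitz functions of $(v_k,w_k)$, and both are odd in $w_k$. By (F2), they exceed $1/20$ in absolute value with uniform probability at most $Ce^{-cn}$.

The density of $\nu_M$ is at most $e^{2\|M\|}\le e^{2C_1\theta n}$. For small enough $\theta$, the probability under $\nu_M$ is therefore still exponentially small in $n$. Lemma~\ref{lm:freeze} and a union bound over $t$ complete the proof. \qed

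\subsection{Proof of Theorem~\ref{thm:main}: Near-optimality of path following}

\subsubsection{Setting and notations}

Put $Y=\Pi_\cE(X-I)$. For the operator \eqref{eq:F}, the subproblem \eqref{eq:sp} reads
\[
X-I=(\Id+\sH)^{-1}\big(2\T Y+B-I-\sH I\big).
\]
Projecting onto $\cE$ gives
\begin{equation}\tag{FP}\label{eq:fp}
Y=\Theta\T Y+b,
\end{equation}
where $b\in\cE$ is known and $\Theta\colon\cO\to\cE$ is the restriction of $\Pi_\cE\big(2(\Id+\sH)^{-1}-\Id\big)$. The reflected resolvent of a monotone map is nonexpansive, so $\|\Theta\|\le1$. The pair $(Y,\T Y)$ determines $X$. An evaluation of $F$ corresponds to $\Theta=0$. We may therefore assume that every query is a pair $(\Theta,b)$ with $\|\Theta\|\le1$, answered by $(Y,\T Y)$.

\subsubsection{Intermediate results}

\begin{lm}[A small gap reveals the end of the chain]\label{lm:gap}
Suppose $\|\G\|\le3$ and $\|\G'\|\le2n$. If $X\in\cC$ and $\gap(X)\le n/2$, then $\ip{A_N}X\ge\sqrt n/5$.
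\end{lm}

\begin{proof}
Let $P=\sqrt{n/2}\,\sum_{k=1}^NP_k$. Since $P-I\in\cA$, we have $\T_0(P-I)=\sum_{k=1}^{N+1}\rho_kD_k$. By \eqref{eq:A},
\[
\rho_1=q(\sqrt n-\sqrt2N),\qquad\rho_{k+1}=q\sqrt n\;\frac{1-2(N-k+1)/n_k}{\sqrt{1-2/n_k}}\quad(1\le k\le N).
\]
Thus $0<\rho_k\le\sqrt n$, and $\sum_k\rho_k^2=(N+1)n-O(N\sqrt n+N^2)$. Define
\[
X_\pm=P\pm\sum_{k=1}^N\rho_kD_k,\qquad X_*=X_++\rho_{N+1}D_{N+1},\qquad S_*=X_--\rho_{N+1}D_{N+1}.
\]
Since $\pm D_k\preceq P_k/\sqrt2$, both $X_+$ and $X_-$ are positive semidefinite. Their traces are $o(n)$, so $X_+\in\cC$. Moreover,
\[
F(X_*)=S_*-2\eta\G'(P-I),\qquad\ip{X_*}{S_*}=Nn-\sum_k\rho_k^2=-n+o(n).
\]
Let $S=F(X)$. Monotonicity gives $\ip S{X-X_*}\ge\ip{S_*}{X-X_*}-o(1)$. Using $\ip S{X-X_+}\le\gap(X)$ and $\ip{X_-}X\ge0$, we obtain
\[
\rho_{N+1}\ip{D_{N+1}}{X-S}\ge n-\gap(X)-o(n)\ge n/2-o(n).
\]
Finally, $|X|\le2n$ and $\ip{A_N}I=0$. So \eqref{eq:T0} and \eqref{eq:F} give $\ip{D_{N+1}}{X-S}=2q\ip{A_N}X+o(1)$, and the claim follows.
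\end{proof}

We next solve \eqref{eq:fp}, with $\T_0$ in place of $\T$, inside the probe game. Let $\Pi_t$ project onto $\spn(A_0,\dots,A_{t-1})$. At the start of round $t$, the player knows
\[
\sQ_t=\T_0\Pi_t=q\sum_{l<t}\ip{A_l}{\cdot}D_{l+1}.
\]
Algorithm~\ref{alg:sim} treats this part implicitly and the rest of $\T_0$ explicitly.

\begin{algorithm}[h]
\caption{Solving $Y=\Theta\T_0Y+b$ in the probe game, starting in round $s$.}\label{alg:sim}
\begin{algorithmic}[1]
\STATE $\widehat Y_s=(\Id-\Theta\sQ_s)^{-1}b$ and $Y_s=(\Id-\Pi_s)\widehat Y_s$
\FOR{$t=s,s+1,\dots$}
\STATE Announce $\sR_t=(\Id-\Pi_t)(\Id-\Theta\sQ_t)^{-1}\Theta$ and probe $Y_t$
\STATE Receive $\T_0Y_t$ and link $t+1$
\STATE $\Delta_t=(\Id-\Theta\sQ_{t+1})^{-1}\Theta\,\T_0Y_t$
\STATE $\widehat Y_{t+1}=\widehat Y_t+\Delta_t$ and $Y_{t+1}=(\Id-\Pi_{t+1})\Delta_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lm}[Approximate solves]\label{lm:solve}
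The announcements of Algorithm~\ref{alg:sim} are legal. On the event of Theorem~\ref{thm:game},
\[
\big|\widehat Y_t-(\Id-\Theta\T_0)^{-1}b\big|\le22\,n^2\,2^{-(t-s)}|b| .
\]
\end{lm}

\begin{proof}
Let $U\perp D_1,\dots,D_t$ and $\Delta=(\Id-\Theta\sQ_t)^{-1}\Theta U$. Then $\Delta=\Theta(\sQ_t\Delta+U)$, so $|\Delta|^2\le|\Pi_t\Delta|^2+|U|^2$. This says that $|\sR_tU|\le|U|$, as the game requires. On all of $\cO$ we have $\|\sR_t\|\le1/(1-q)=n$.

Induction on $t$ gives $\widehat Y_t=\Theta\T_0(\widehat Y_t-Y_t)+b$. By \eqref{eq:norm}, the error of $\widehat Y_t$ is thus at most $2n|Y_t|$. It remains to bound $Y_{t+1}=\sR_{t+1}\T_0Y_t$.

Let $\alpha_t=\ip{A_t}{Y_t}$. Since $\Pi_tY_t=0$, we can write $\T_0Y_t=q\alpha_tD_{t+1}+W_t$, where $W_t$ consists of the noise term and the chain terms with $k>t$. By Theorem~\ref{thm:game}(a), $|W_t|\le(3\sigma+\sqrt{N/n})|Y_t|$. The component of $W_t$ in $\spn(D_1,\dots,D_{t+1})$ has norm at most $3\sigma\varepsilon|Y_t|$. Therefore
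\begin{equation}\label{eq:rest}
|\sR_{t+1}W_t|\le4\sigma|Y_t| .
\end{equation}

Since $\sQ_{t+1}=\sQ_t+q\ip{A_t}{\cdot}D_{t+1}$, the rank-one update formula gives
\[
\sR_{t+1}D_{t+1}=\frac{(\Id-\Pi_{t+1})\,\sR_tD_{t+1}}{1-q\ip{A_t}{\sR_tD_{t+1}}} .
\]
By Theorem~\ref{thm:game}(b), this matrix has norm at most $2$, and its inner product with $A_{t+1}$ is at most $1/10$ in absolute value. Together with \eqref{eq:rest}, the potential $\Psi_t=|Y_t|+10|\alpha_t|$ satisfies
\[
\Psi_{t+1}\le3|\alpha_t|+44\sigma|Y_t|\le\Psi_t/2 .
\]
The bound $\Psi_s\le11n|b|$ completes the proof.
\end{proof}

It remains to pass from approximate answers to exact ones. Fix the links and $\G$, with $\|\G\|\le3$. In what follows, the exponents in $n^{O(1)}$ are absolute and do not depend on $C_0$.

Past answers determine $\T$ on the span $\cZ$ of the past solutions. Write $\Pi=\Pi_\cZ$ and $\Pi^\perp=\Id-\Pi$. We call $(\cZ,\T\Pi)$ the \emph{state}, and call it \emph{regular} if $\|(\T-\T_0)\Pi\|\le2n\eta$. A state fixes $\G'$ on $\cZ$. Its \emph{Gaussian extension} is the law of $\G'$ with these values on $\cZ$ and independent standard Gaussian entries on $\cZ^\perp$.

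Consider a query $(\Theta,b)$ in a regular state, and let $Y_1=(\Id-\Theta\T\Pi)^{-1}b$. Subtracting the known matrix $\Pi Y_1$ from the solution replaces $b$ by $\Pi^\perp Y_1$. If this is zero, the answer is already known. Otherwise we rescale, and so we may assume that $b\perp\cZ$ and $|b|=1$. The answer is then encoded by $U=\T\Pi^\perp Y$, since
\[
Y=(\Id-\Theta\T\Pi)^{-1}\Theta U+b,\qquad\Pi^\perp Y=\sV U+b,\qquad\sV:=\Pi^\perp(\Id-\Theta\T\Pi)^{-1}\Theta .
\]
The new state records that $\T(\sV U+b)=U$.

Let $\T^\circ=\T\Pi+\T_0\Pi^\perp$. Regularity gives $\|\T^\circ\|\le1-\frac1{2n}$ and $\|\sV\|\le2n$. For any $g\in\cO$, the equation $U=\T_0(\sV U+b)+g$ has the unique solution
\begin{equation}\label{eq:U}
U=\T_0\Pi^\perp(\Id-\Theta\T^\circ)^{-1}(b+\Theta g)+g .
\end{equation}
Hence $\sW=(\Id-\T_0\sV)^{-1}$ exists, and $\|\sW\|,\|\sW^{-1}\|\le3n$. Finally, let $Y^\circ=\Pi^\perp(\Id-\Theta\T^\circ)^{-1}b$. It satisfies $Y^\circ=\sV\T_0Y^\circ+b$, so $1/(3n)\le|Y^\circ|\le2n$.

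\begin{lm}[Exact answers are nearly Gaussian]\label{lm:exact}
In a regular state, draw $\G'$ from the Gaussian extension and answer the query exactly. The law of $(U,\G')$ is within $\eta\,n^{O(1)}$ in total variation of the following law. Draw a standard Gaussian $h\in\cO$, set
\begin{equation}\label{eq:ideal}
U=\sW\big(\T_0b+\eta|Y^\circ|h\big),
\end{equation}
and then draw $\G'$ from the Gaussian extension of the new state.
\end{lm}

\begin{proof}
In the exact experiment, define $h$ by \eqref{eq:ideal}, and let $E=Y^\circ/|Y^\circ|$. Then $\sV U+b=|Y^\circ|(E+\eta\sV\sW h)$. In both experiments, the relation $\T(\sV U+b)=U$ becomes
\begin{equation}\label{eq:h}
\G'(E+\eta\sV\sW h)=h .
\end{equation}
Let $\G''$ be $\G'$ composed with the projection onto $(\cZ+\R E)^\perp$. Since $\sV$ maps into $\cZ^\perp$, equation \eqref{eq:h} is equivalent to
\[
\G'E=\frac{h-\eta\,\G''\sV\sW h}{1+\eta\ip E{\sV\sW h}} .
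\]
So $(U,\G')$ is the same function of $(h,\G'')$ in both experiments. It suffices to show that $(h,\G'')$ is nearly standard Gaussian in each.

In the exact experiment, $(\G'E,\G'')$ is standard Gaussian. By \eqref{eq:h} and (F1), we have $|h|,\|\G''\|\le n^2$ except with probability $e^{-n}$. On this set, the displayed map $h\mapsto\G'E$ is within $\eta\,n^{O(1)}$ of the identity in $C^1$. The change of variables formula shows that the density of $(h,\G'')$ there is the standard Gaussian density times $1\pm\eta\,n^{O(1)}$.

In the second experiment, $h$ is standard Gaussian. Given $h$, the rows of $\G'$ on $\cZ^\perp$ are independent Gaussians, each conditioned on one linear equation from \eqref{eq:h}. For $|h|\le n^2$, the normal vector of this equation is within $\eta\,n^{O(1)}$ of $E$. The conditional mean and covariance of $\G''$ are therefore within $\eta\,n^{O(1)}$ of zero and the identity. All dimensions are polynomial in $n$, so the total variation bound follows.
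\end{proof}

\subsubsection{Proving Theorem~\ref{thm:main}}

Consider an algorithm with $K\le c\sqrt n/\log^2n$ queries. Fix the links and $\G$ with $\|\G\|\le3$. We change the answers in three steps. Until a coupling below fails, the states coincide with those of the exact run. They are then regular unless $\|\G'\|>2n$.

\emph{Step 1.}
Answer each query by \eqref{eq:ideal}, with a fresh $h$. By applying Lemma~\ref{lm:exact} once per query, this changes the law of the transcript by at most $K\eta\,n^{O(1)}$.

\emph{Step 2.}
Add $\eta^{3/2}h'$ to each $U$, where $h'$ is another fresh standard Gaussian. The covariance of \eqref{eq:ideal} is at least $\eta^2n^{-O(1)}\Id$, so this costs at most $K\eta^{1/2}n^{O(1)}$.

\emph{Step 3.}
Before adding $\eta^{3/2}h'$, replace \eqref{eq:ideal} by an approximation with error at most $\eta^2$. Two Gaussians with covariance $\eta^3\Id$ and means $\eta^2$ apart are within $\eta^{1/2}$ in total variation. This step therefore costs at most $K\eta^{1/2}$.

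A player of the probe game can compute the approximation in Step 3, as follows. It maintains the state and probes each new basis element of $\cZ$. It therefore knows the map $\T^\circ-\T_0=(\T-\T_0)\Pi$, whose norm is at most $2n\eta$. By the definition of $Y^\circ$ and by \eqref{eq:U}, evaluating \eqref{eq:ideal} takes two applications of $(\Id-\Theta\T^\circ)^{-1}$ and one further probe. Expand
\[
(\Id-\Theta\T^\circ)^{-1}=\sum_{i\ge0}\big[(\Id-\Theta\T_0)^{-1}\Theta(\T^\circ-\T_0)\big]^i(\Id-\Theta\T_0)^{-1}.
\]
The terms with $i\ge3$ contribute at most $\eta^3n^{O(1)}$. The player computes the others with Algorithm~\ref{alg:sim}, run to relative accuracy $\eta^3$. It announces $\sR_t=0$ in all remaining rounds.

By Lemma~\ref{lm:solve}, this takes $O(C_0\log n)$ rounds per query. The resulting error is at most $\eta^2$ on the event of Theorem~\ref{thm:game}, provided that $|h|\le2n$. The latter condition fails with probability at most $e^{-n}$ per query.

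When the algorithm outputs $X$, the player probes $\Pi_\cE X$. For small enough $c$, this happens in some round $t\le N-1$. If $X\in\cC$, Theorem~\ref{thm:game}(a) gives
\[
|\ip{A_N}X|\le\frac{2n}{14\sqrt n}<\frac{\sqrt n}5 .
\]
The couplings keep the links fixed. Hence, in the run with exact answers,
\[
\Pr\big[X\in\cC\text{ and }\ip{A_N}X\ge\sqrt n/5\big]\le K\eta^{1/2}n^{O(1)}+e^{-c\sqrt n}+O(Ke^{-n}).
\]
For large enough $C_0$, the right side is at most $1/(2n)$. Now condition on $\|\G\|\le3$ and $\|\G'\|\le2n$, and apply Lemma~\ref{lm:gap}. The probability that $X\in\cC$ and $\gap(X)\le n/2$ is at most $1/n$. \qed

\end{document}
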